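# The Varadhan Loss Can Collapse Riemannian Score-Based Generative Models in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian score-based generative models (RSGMs) can be trained with the Varadhan loss, which replaces the score of the heat kernel by the logarithm map divided by time. Existing convergence bounds absorb the resulting bias into an assumed score error. We study what the model generates when this loss is minimised exactly, the noising process runs past its mixing time, and the reverse diffusion is simulated exactly. For generic data on a fixed subsphere of $\mathbb S^d$, under a regularity assumption covering finite datasets and densities on submanifolds, the output converges to a single point as $d\to\infty$. Over smooth positive data densities, the worst-case Wasserstein error tends to the diameter of the sphere. Collapse also occurs on tori and products of $\mathrm{SO}(3)$, for a fixed number of well-separated atoms with converging overlaps and generic weights. Finally, suppose that the loss is used only up to time $\tau$, with the true score afterwards. Then the worst-case error on $\mathbb S^d$ vanishes in total variation if and only if $\tau=o(d^{-3/2})$, and in Wasserstein distance if and only if $\tau=o(d^{-1})$.

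## 1 Introduction

A score-based generative model turns noise into data by following a learned vector field. De Bortoli et al. (2022) carried this construction over to Riemannian manifolds. On a compact manifold, for smooth positive data, they bound the Wasserstein error by
$$C\big(e^{-\lambda_1T}+\sqrt{T/2}\,\mathtt M+e^T\gamma^{1/2}\big).$$
Here $T$ is the horizon, $\lambda_1$ the spectral gap, $\gamma$ the step size and $\mathtt M$ the score error. Xu et al. (2026) obtained polynomial step complexity, again assuming an accurate score.

The usual denoising loss requires the heat kernel, which is rarely explicit. De Bortoli et al. therefore propose, among other options, to regress on $\exp^{-1}_{X_t}(X_0)/t$, the leading term of Varadhan's asymptotics. They use this loss at all noise levels on $\mathrm{SO}(3)$, and they test a version with a switching time on $\mathbb S^2$. Its bias is left inside $\mathtt M$. Lou et al. (2023) showed numerically that the target is inaccurate in high dimension. An inaccurate target need not produce wrong samples, however: when the data are a single point, the Varadhan model recovers that point exactly.

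We show in this work that the bias can destroy the distribution, even with unlimited data, network capacity and sampling steps. The first three results concern horizons past the mixing time.

- **Collapse (Theorem 4).** For generic regular data on a fixed subsphere of $\mathbb S^d$, the output converges to one point as $d\to\infty$. An explicit ordinary differential equation determines this point. For two atoms with weights $0.51$ and $0.49$, it is the heavier atom.
- **Maximal error (Theorem 5).** The selected point can be nearly antipodal to almost all of the data. The worst-case Wasserstein error over smooth positive densities tends to $\pi$.
- **Products (Theorem 6).** The same equation governs finitely supported data with converging overlaps on high-dimensional tori and products of rotation groups. Curvature is therefore not needed.
- **Sharp switching times (Theorem 7).** On $\mathbb S^d$, the worst-case total variation error caused by using the loss on $[0,\tau]$ has order exactly $\min(1,d^{3/2}\tau)$ for large $d$. The worst-case Wasserstein error vanishes exactly when $d\tau\to0$.

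## 2 RSGMs and the Varadhan loss

Let $\mathcal M$ be a compact connected Riemannian manifold with uniform probability measure $p_{\rm ref}$. The noising process $(X_t)$ is a Brownian motion, with generator $\frac12\Delta$, started from the data distribution $\mu$. Let $K_t(x,y)$ be its transition density with respect to $p_{\rm ref}$. The density of $X_t$ and the posterior of $X_0$ given $X_t=x$ are
$$p_t(x)=\int K_t(x,y)\,\mu(\mathrm dy),\qquad \mu_{t,x}(\mathrm dy)=K_t(x,y)\,\mu(\mathrm dy)/p_t(x).$$

Write $\log_x=\exp_x^{-1}$, extended by zero on the cut locus. The Varadhan loss is $\mathbb E|\mathbf s_t(X_t)-t^{-1}\log_{X_t}X_0|^2$. Whatever positive weights are given to the different times, its minimiser is
$$v_t(x)=\frac1t\int\log_xy\;\mu_{t,x}(\mathrm dy).\tag{1}$$

We index the generative process by the noise level $t$, which decreases from $T$ to $0$. Differentials are taken in the elapsed time $s=T-t$. The *Varadhan sampler* is
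$$\mathrm dY_t=v_t(Y_t)\,\mathrm ds+\mathrm dB^{\mathcal M}_s,\qquad Y_T\sim p_{\rm ref}.\tag{2}$$
Since $|v_t|\le\operatorname{diam}(\mathcal M)/t$, Girsanov's theorem gives a unique weak solution for $t\in(0,T]$.

On the unit sphere, $\int\log_xy\,K_t(x,y)\,p_{\rm ref}(\mathrm dy)=0$ by symmetry. If $\mu$ has a smooth positive density $p_0$, this gives $|v_t|\le d\operatorname{Lip}(p_0)/\min p_0$. The output $Y_0$ is then defined without early stopping.

On $\mathbb S^d$ we allow any horizon past the mixing time $(\log d)/d$ of Saloff-Coste (1994), and in particular any fixed $T>0$.

**Assumption A.** The horizon $T=T_d$ satisfies $dT-\log d\to\infty$.

Under this assumption $\|p_T-p_{\rm ref}\|_{\rm TV}\to0$ uniformly in $\mu$. The sampler driven by the true score $\nabla\log p_t$ therefore has vanishing error for all data.

## 3 Collapse in high dimension

### 3.1 The selection flow

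Let $\mu$ be a probability measure on $\mathbb S^k\subset\mathbb R^{k+1}$, with $k\ge1$. Its log-Laplace transform and its tilts are
$$\Lambda(h)=\log\int e^{\langle h,y\rangle}\mu(\mathrm dy),\qquad \mu^h(\mathrm dy)=e^{\langle h,y\rangle-\Lambda(h)}\mu(\mathrm dy).$$
Thus $\nabla\Lambda(h)$ is the mean of $\mu^h$.

**Definition 1 (Selection).** Let $h$ solve
$$h'(\beta)=\nabla\Lambda(h(\beta)),\qquad h(0)=0.\tag{3}$$
We say that $\mu$ *selects* $y_\star$ if $h(\beta)/\beta\to y_\star$ as $\beta\to\infty$ and $|y_\star|=1$.

A selected point is a unit vector in the convex hull of the support, so it belongs to the support.

As an example, take $\mu=\alpha\delta_a+(1-\alpha)\delta_b$ with $a\ne b$ and $\alpha>\frac12$. Then
$$\langle h,a-b\rangle'=(1-\langle a,b\rangle)\big(2\mu^h(\{a\})-1\big).$$
The right side is positive and increasing, so $\mu$ selects $a$. Selection can fail, as it does for $\alpha=\frac12$, but failure is exceptional.

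**Proposition 2 (Selection is generic).** *For every probability measure $\mu$ on $\mathbb S^k$ and Lebesgue almost every $\xi\in\mathbb R^{k+1}$, the measure $\mu^\xi$ selects a point. For any distinct $z_1,\dots,z_J\in\mathbb S^k$, the measure $\sum_i\alpha_i\delta_{z_i}$ selects a point for almost every weight vector $\alpha$.*

The proof is given in Appendix D.

### 3.2 Spheres

Recall that the reach of a closed set is the largest radius below which every point has a unique nearest point in the set (Federer, 1959).

**Definition 3 (Regular data).** A probability measure $\mu$ on $\mathbb S^k$ is *regular* if its support $S$ has positive reach in $\mathbb R^{k+1}$, and there are $c,m>0$ with $\mu(B(y,r))\ge cr^m$ for all $y\in S$ and $r\le1$.

Finitely supported measures are regular. So are densities bounded below on compact $C^2$ submanifolds. Tilting preserves regularity. We view $\mathbb S^k$ as a great subsphere of $\mathbb S^d$.

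**Theorem 4 (Collapse).** *Fix a regular $\mu$ on $\mathbb S^k$ that selects $y_\star$. Let $d\to\infty$ under Assumption A.*

*(a) For any $\delta_d>0$ with $d\delta_d\to0$, the Varadhan sampler for $\mu$ on $\mathbb S^d$ satisfies*
$$\sup_{0<t\le\delta_d}\operatorname{dist}(Y_t,y_\star)\to0\quad\text{in probability.}$$

*(b) There are $\sigma_d\in(0,d^{-2}]$ such that the Varadhan sampler for the smooth positive density $\int K_{\sigma_d}(\cdot,y)\mu(\mathrm dy)$ satisfies $\operatorname{dist}(Y_0,y_\star)\to0$ in probability.*

The proof is in Appendix E, and the mechanism is as follows. Let $\Pi$ be the projection onto $\mathbb R^{k+1}$ and put $\kappa_t=(d+1)e^{-dt/2}$. At high noise the posterior is close to the tilt $\mu^H$, where $H=\kappa_t\Pi Y_t$.

With the true score, $H$ has drift close to $\kappa_t^2\nabla\Lambda(H)$ and noise of intensity $\kappa_t$. This is the stochastic localisation process of Eldan (2013), and its noise decides which sample is produced. With the field (1), the drift is close to $\frac{\pi\kappa_t}{2t}\nabla\Lambda(H)$. This is so much larger that the posterior concentrates before the noise has had any effect.

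The selected point need not be typical of the data.

**Theorem 5 (Maximal error).** *For each $\varepsilon\in(0,\frac12)$, some regular measure on $\mathbb S^2$ has mass at least $1-\varepsilon$ within distance $\varepsilon$ of $e_1$ and selects $-e_1$. Consequently, under Assumption A,*
$$\lim_{d\to\infty}\ \sup_{p_0}\ \mathbf W_1(\mathcal L(Y_0),p_0)=\pi,$$
*where the supremum is over smooth positive densities on $\mathbb S^d$.*

The proof is in Appendix F. So no dimension-free bound for this loss, valid for all such data, improves on the diameter. For comparison, ignoring the data and returning a uniform point always has error at most $\pi/2$.

### 3.3 Tori and products of rotation groups

Let $\mathcal N$ be a fixed circle, round sphere or real projective space. The last case includes $\mathrm{SO}(3)\cong\mathbb{RP}^3$, since rescaling the metric only rescales time. Let $\lambda$ be the first positive eigenvalue of $-\Delta_{\mathcal N}$. Let $\phi(x,y)$ be the reproducing kernel of its eigenspace, normalised so that $\phi(x,x)=1$.

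With $\theta=\operatorname{dist}(x,y)$, this kernel is $\cos\theta$ on circles and spheres, and $((k+1)\cos^2\theta-1)/k$ on $\mathbb{RP}^k$. In each case it is strictly decreasing in $\theta$.

**Theorem 6 (Collapse on products).** *Fix positive weights $\alpha_1,\dots,\alpha_J$ summing to one, and distinct unit vectors $z_1,\dots,z_J$ such that $\sum_i\alpha_i\delta_{z_i}$ selects $z_1$. For each $n$ let $a_1,\dots,a_J\in\mathcal N^n$. Assume that, as $n\to\infty$,*
$$\frac1n\sum_{l=1}^n\phi(a_i^l,a_j^l)\to\langle z_i,z_j\rangle\quad\text{for all }i,j,\qquad \lambda T-\log n\to\infty.$$
*Then, with probability tending to one, the Varadhan sampler for $\sum_i\alpha_i\delta_{a_i}$ converges to $a_1$ as $t\downarrow0$.*

The proof is in Appendix G. The condition on $T$ again says that the noising process has mixed. Since $\phi$ is positive semidefinite, the overlap condition holds along a subsequence, for some distinct $z_i$, whenever the atoms are separated by a fixed fraction of the diameter.

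## 4 Sharp switching times on the sphere

A natural remedy is to use the Varadhan target for $t\le\tau$ and an accurate target for $t>\tau$. To isolate its cost, we assume that the sampler is exact down to time $\tau$. Thus $Y_\tau\sim p_\tau$, and $Y$ follows the equation in (2) on $[0,\tau]$. Define
$$\mathcal E_{\rm TV}(d,\tau)=\sup_{p_0}\|\mathcal L(Y_0)-p_0\|_{\rm TV},\qquad \mathcal E_{\rm W}(d,\tau)=\sup_{p_0}\mathbf W_1(\mathcal L(Y_0),p_0).$$
Both suprema are over smooth positive densities on $\mathbb S^d$.

**Theorem 7 (Switching times).** *There are absolute constants $c,C,d_0>0$ such that, for $d\ge d_0$, $\tau>0$ and $\bar\tau=\min(d\tau,1)$,*
$$c\min(1,d^{3/2}\tau)\le\mathcal E_{\rm TV}(d,\tau)\le C\min(1,d^{3/2}\tau),$$
$$c\,\bar\tau^{3/2}\le\mathcal E_{\rm W}(d,\tau)\le C\sqrt{\bar\tau\log(e/\bar\tau)}.$$
*Moreover, $\mathcal E_{\rm TV}(d,\tau)\to1$ if $d\to\infty$ and $d^{3/2}\tau\to\infty$.*

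The proof is in Appendix H. The lower bounds already hold for a single heat-kernel bump. The Varadhan target has small relative error as soon as $t\ll1/d$. Accuracy in total variation requires a switching time smaller by a further factor of $\sqrt d$.

## 5 Related work

**Convergence of RSGMs.** The bounds of De Bortoli et al. (2022) and Xu et al. (2026) are conditional on score accuracy, and our results do not contradict them. Theorem 5 shows that the Varadhan loss cannot supply this hypothesis uniformly in the dimension. Our total variation upper bound combines a dimension-explicit bias estimate with the standard Girsanov argument (De Bortoli et al., 2022; Chen et al., 2023).

**Heat kernel approximations.** The closest earlier work is Lou et al. (2023). They measure the error of the Varadhan target, including on $\mathbb S^{127}$, and design better approximations on symmetric spaces. We know of no earlier theorem identifying the high-dimensional output of the Varadhan sampler or its admissible switching times. Nowak et al. (2019) give sharp heat kernel estimates on spheres of fixed dimension. Miele and Bogunovic (2026) compare the heat kernel with a von Mises–Fisher density near the mixing time, and Lemma 9 is a pointwise statement of the same kind. For one atom, (2) is the Fermi bridge of Thompson (2018).

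**Localisation and guidance.** Equation (3) is Eldan's (2013) process with the noise removed. See Montanari (2023) for the link between that process and diffusion models. For finite data, (3) induces a replicator equation on the posterior weights (Hofbauer and Sigmund, 1998). Biroli et al. (2024) and Marta and Causin (2026) study when a reverse diffusion commits to a class. Chidambaram et al. (2024) show that strong guidance concentrates Euclidean samples at extreme parts of the support. In our setting the training loss itself amplifies the drift.

## 6 Discussion and limitations

The Varadhan target decays like $1/t$, whereas the true score decays exponentially. In the high-dimensional settings above, this mismatch turns a sampler into a deterministic selection rule.

The collapse theorems are asymptotic and fix the subsphere or the number of atoms. They make no claim about experiments on $\mathbb S^2$ or on a single copy of $\mathrm{SO}(3)$. Theorem 7 locates the Wasserstein threshold, but its two Wasserstein bounds have different exponents. We treat the continuous-time stochastic sampler, and we leave the probability flow and the lagged Varadhan loss open. Implicit score matching is unbiased and is not affected.

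# Supplementary material

## A Organization of the supplementary

Appendix B lists the standard tools, and Appendix C establishes three lemmas on the sphere. Appendices D to H prove Proposition 2 and Theorems 4 to 7, in that order.

## B Notation and standard tools

Total variation takes values in $[0,1]$, and $\mathbf W_1$ uses geodesic distance. "With high probability" means with probability tending to one. The symbol $o_P(1)$ denotes a quantity tending to zero in probability. Constants $c,C$ may change from line to line.

**Girsanov's theorem.** Let $\mathbb P,\mathbb Q$ be laws of Brownian motions with the same initial distribution and with bounded drifts differing by $b$. Then
$$\mathrm{KL}(\mathbb P|\mathbb Q)=\tfrac12\mathbb E_{\mathbb P}\!\int|b|^2\,\mathrm ds,\qquad \mathbb E_{\mathbb P}\big[(\mathrm d\mathbb Q/\mathrm d\mathbb P)^2\big]\le\exp\!\int\sup|b|^2\,\mathrm ds.$$
The same holds for the processes stopped at a stopping time.

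**Itô's formula.** If $f_t$ is a positive solution of $\partial_tf=\frac12\Delta f$, then along (2)
$$\mathrm d\log f_t(Y_t)=\big(\langle\nabla\log f_t,v_t\rangle-\tfrac12|\nabla\log f_t|^2\big)\mathrm ds+\langle\nabla\log f_t,\mathrm dB^{\mathcal M}\rangle.\tag{4}$$
On $\mathbb S^d\subset\mathbb R^{d+1}$, with $P_x=\mathrm{Id}-xx^\top$ and a Euclidean Brownian motion $W$, equation (2) reads
$$\mathrm dY=\big(v_t(Y)-\tfrac d2Y\big)\mathrm ds+P_Y\,\mathrm dW.\tag{5}$$

**Radial comparison and Varadhan's formula** (Hsu, 2002, Chapters 3 and 5). On $\mathbb S^d$, the distance $\operatorname{dist}(X_0,X_t)$ is stochastically dominated by the norm of an $\mathrm N(0,t\,\mathrm{Id}_d)$ vector. On a compact manifold, $t\log K_t(x,y)\to-\frac12\operatorname{dist}(x,y)^2$ uniformly as $t\downarrow0$.

**Matrix Harnack inequality** (Hamilton, 1993). On a round sphere, $\operatorname{Hess}\log K_t(\cdot,y)\succeq-\mathrm{Id}/t$.

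**Reach** (Federer, 1959, Theorem 4.8(7)). If $a$ is the unique nearest point of $S$ to $x$, then for all $y\in S$,
$$\langle x-a,y-a\rangle\le\frac{|y-a|^2\,|x-a|}{2\operatorname{reach}(S)}.$$

## C Estimates on the sphere

Here $d\ge2$ and constants are absolute. We write $K_t(u)$ for the heat kernel at $u=\langle x,y\rangle=\cos\theta$. Set
$$w_t(\theta)=-\partial_\theta\log K_t(\cos\theta),\qquad q_t=\frac{d/2}{e^{dt/2}-1},\qquad \kappa_t=(d+1)e^{-dt/2}.$$
Then $q_t\ge1/t-d/4$ and $q_t\ge\kappa_t/4$. The conditional score is $\nabla_x\log K_t=w_t(\theta)\,\theta^{-1}\log_xy$.

**Lemma 8 (Radial score).** *For all $t>0$ and $\theta\in[0,\pi]$,*
$$q_t\sin\theta\le w_t(\theta)\le\frac{\theta}{t\,(1+(d-1)t/6)}.$$

*Proof.* Let $f_t(u)$ solve the heat equation from the density proportional to $e^{Au}$. It is smooth and positive on $[-1,1]$. For $t>0$ it converges smoothly to $K_t$ as $A\to\infty$.

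The function $q=\partial_u\log f$ equals $A$ at time zero and solves
$$\partial_tq=\tfrac12(1-u^2)q''+\big((1-u^2)q-\tfrac{d+2}2u\big)q'-uq^2-\tfrac d2q.$$
At a minimum over $[-1,1]$, including an endpoint minimum, the first two terms have nonnegative sum. Hence $\min q$ dominates the solution of $\dot y=-y^2-\frac d2y$ with $y(0)=A$. This solution tends to $q_t$ as $A\to\infty$, which gives the lower bound.

The function $w=q\sin\theta$ vanishes at $0$ and $\pi$. With primes now denoting $\theta$-derivatives, it solves
$$\partial_tw=\tfrac12w''-ww'+\tfrac{d-1}2\big(w'\cot\theta-w/\sin^2\theta\big).$$
Let $\dot\varphi=1+\frac{d-1}3\varphi$ with $\varphi(0)=1/A$. Then $w\le\theta/\varphi$ initially and at both endpoints.

Suppose that $w-\theta/\varphi$ has a positive maximum on $[0,t]\times[0,\pi]$. At that point $w'=1/\varphi$ and $w''\le0$. Since $\theta/\sin^2\theta-\cot\theta\ge2\theta/3$ on $(0,\pi)$, we get
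$$\partial_tw<-\frac\theta{\varphi^2}-\frac{(d-1)\theta}{3\varphi}=\partial_t(\theta/\varphi).$$
This contradicts maximality. So $w\le\theta/\varphi$, and we conclude from $\varphi(t)\ge t+(d-1)t^2/6$. ∎

Integrating the two bounds gives
$$K_t(u)\le K_t(u')e^{-q_t(u'-u)}\ \ (u\le u'),\qquad K_t(\cos\theta)\ge K_t(1)e^{-\theta^2/(2t)}.\tag{6}$$
The heat equation at $\theta=0$ gives
$$-\partial_t\log K_t(1)=\tfrac d2w_t'(0)\le\tfrac d{2t}.\tag{7}$$
Finally, $0\le\theta/t-w_t(\theta)\le\theta^3/(6t)+\frac d4\theta$. With $\theta=\operatorname{dist}(x,y)$, the bias $b_t=v_t-\nabla\log p_t$ therefore satisfies
$$|b_t(x)|\le\int\Big(\frac{\theta^3}{6t}+\frac d4\theta\Big)\mu_{t,x}(\mathrm dy).\tag{8}$$

**Lemma 9 (High noise).** *For $t\ge1/d$ we have $K_t(1)\le e^{\kappa_t}$. If $\kappa_{t_d}^2/d\to0$ and $R$ is fixed, then $K_t(u)-e^{\kappa_tu}\to0$ uniformly over $t\ge t_d$ and $u\in[-1,1]$ with $\kappa_t|u|\le R$.*

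*Proof.* Let $N_j=\binom{d+j}j-\binom{d+j-2}{j-2}$ be the dimension of the spherical harmonics of degree $j$. Let $\zeta$ be one coordinate of a uniform point on $\mathbb S^{d-1}$. The spectral expansion and Laplace's integral formula for Gegenbauer polynomials give
$$K_t(u)=\sum_{j\ge0}c_j\frac{\kappa_t^j}{j!}\,\mathbb E\big(u+\mathrm i\sqrt{1-u^2}\,\zeta\big)^j,\qquad c_j=\frac{j!\,N_j}{(d+1)^j}e^{-j(j-1)t/2}.$$
Since $j!N_j\le(d+1)^je^{j(j-1)/(2d+2)}$, we have $0\le c_j\le1$ for $t\ge1/d$. This proves the first claim. It also gives
$$|K_t(u)-e^{\kappa_tu}|\le e^R\big(\mathbb Ee^{\kappa_t|\zeta|}-1\big)+\sum_{j\ge1}(1-c_j)\frac{|\kappa_tu|^j}{j!}.$$
The first term vanishes because $\sqrt d\,\zeta$ is uniformly sub-Gaussian. For $t\le d^{-1/2}$, each $c_j$ tends to one uniformly, so the sum vanishes by dominated convergence. For $t>d^{-1/2}$, it vanishes because $\kappa_t\to0$. ∎

**Lemma 10 (Terminal displacement).** *Let $p_0$ be smooth and positive, and put $F_t(x)=\log(K_t(1)/p_t(x))$. There is $c_0\in(0,1)$ with the following property. If $m\ge d$, $m\tau\le c_0$ and $F_\tau(x)\le m$, then the Varadhan dynamics started from $Y_\tau=x$ satisfy*
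$$\mathbb E\operatorname{dist}(x,Y_0)\le C\sqrt{m\tau}+\pi e^{-m/2}.$$

*Proof.* Apply (4) to $p_t$, and call the martingale term $M$. The drift is
$$\tfrac12|\nabla\log p_t|^2+\langle\nabla\log p_t,b_t\rangle\ge\tfrac14|\nabla\log p_t|^2-|b_t|^2.$$
By the exponential martingale inequality, $M+\frac14\langle M\rangle\ge-m$ throughout, with probability at least $1-e^{-m/2}$. On this event, (7) gives
$$F_t(Y_t)\le2m+\frac d2\log\frac\tau t+\int_t^\tau|b_{t'}(Y_{t'})|^2\,\mathrm dt'.\tag{9}$$

Put $\bar F_t=4m(1+\log(\tau/t))$. By (6) and $q_t\ge1/(2t)$, the posterior at $Y_t$ gives mass at most $\exp(F_t(Y_t)-r^2/(\pi^2t))$ to $\{\theta\ge r\}$. So while $F_t(Y_t)\le\bar F_t$, the posterior moments of $\theta$ of order $j\le3$ are at most $C(t\bar F_t)^{j/2}$. By (1) and (8), we then have
$$|v_t(Y_t)|\le C(\bar F_t/t)^{1/2},\qquad |b_t(Y_t)|^2\le Ct\bar F_t^3.$$

Up to the first time that $F_t(Y_t)=\bar F_t$, the integral in (9) is thus at most $Cm^3\tau^2$. This is at most $m$ if $c_0$ is small. By (9), that first time never occurs on our event. Hence $\int_0^\tau|v_t(Y_t)|\,\mathrm dt\le C\sqrt{m\tau}$ there. The other two terms of (5) contribute at most $d\tau/2+\sqrt{d\tau}$ in expectation. ∎

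## D Proof of Proposition 2

Let $h_\beta(\xi)$ be the flow of $\nabla\Lambda$ started from $\xi$. The solution of (3) for $\mu^\xi$ is $h_\beta(\xi)-\xi$.

Because $\mu$ lives on the unit sphere, $\Delta\Lambda=1-|\nabla\Lambda|^2\ge0$. The Jacobian determinant of $h_\beta$ is therefore $e^{I_\beta}$, where
$$I_\beta(\xi)=\int_0^\beta\big(1-|\nabla\Lambda(h_{\beta'}(\xi))|^2\big)\,\mathrm d\beta'.$$
The flow is injective and has speed at most one. Hence
$$\int_{B(0,R)}e^{I_\beta(\xi)}\,\mathrm d\xi\le\operatorname{vol}B(0,R+\beta).$$
Apply Markov's inequality and the Borel–Cantelli lemma along $\beta=2^j$. Since $I_\beta$ is nondecreasing, we obtain $I_\beta(\xi)=O(\log\beta)$ for almost every $\xi$.

For such $\xi$,
$$\Lambda(\xi)+\beta-I_\beta=\Lambda(h_\beta)\le|h_\beta|\le|\xi|+\beta.$$
Thus $|h_\beta|=\beta+O(\log\beta)$. Write $\hat h=h/|h|$. For $\beta\le\beta'\le2\beta$,
$$|h_\beta||h_{\beta'}|\,|\hat h_{\beta'}-\hat h_\beta|^2=|h_{\beta'}-h_\beta|^2-(|h_{\beta'}|-|h_\beta|)^2=O(\beta\log\beta),$$
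because $|h_{\beta'}-h_\beta|\le\beta'-\beta$. The oscillations of $\hat h$ on dyadic intervals are therefore summable. So $h_\beta/\beta$ converges to a unit vector.

For finite support, tilting by a fixed $\xi$ is a diffeomorphism of the open simplex of weights. The second claim follows from the first by Fubini's theorem. ∎

## E Proof of Theorem 4

Constants here depend only on $\mu$. Fix a small $\eta>0$, and then a large $B$ with $|h(B)/B-y_\star|<\eta$. Limits are taken as $d\to\infty$ with $\eta$ and $B$ fixed.

### E.1 The clock

Define $\beta(t)=\int_t^T\frac{\pi\kappa_{t'}}{2t'}\,\mathrm dt'$, and let $t_B$ solve $\beta(t_B)=B$. Direct integration gives
$$\beta(t)\le\frac{\pi\kappa_t}{dt},\qquad \beta(t)\ge\frac{\kappa_t}{2(dt+1)}\ \text{ if }t\le T-\frac1d.\tag{10}$$

At $t'=\min(T-\frac1d,\frac{3\log d}{2d})$, the lower bound diverges. Hence $t_B\ge t'\ge(\log d)/d$ for large $d$. Assumption A gives $\kappa_{t'}^2/d\to0$, and the upper bound in (10) gives $\kappa_{t_B}\ge B(\log d)/\pi$. For every fixed $B>0$ we conclude that
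$$\kappa_{t_B}\to\infty,\qquad \kappa_{t_B}^2/d\to0,\qquad \frac{\log d}d\le t_B\le\frac{3\log d}d\ \text{ for large }d.\tag{11}$$

### E.2 Selection

Put $H_t=\kappa_t\Pi Y_t$. The growth of $\kappa_t$ cancels the linear drift in (5), so
$$\mathrm dH=\Big(\frac2\pi\int\Pi\log_Yy\;\mu_{t,Y}(\mathrm dy)\Big)\mathrm d\beta+\kappa_t\Pi P_Y\,\mathrm dW.$$
On $[t_B,T]$, the initial value and the supremum of the martingale term have second moments $O(\kappa_{t_B}^2/d)=o(1)$. The drift has norm at most two. Thus $|H|\le2B+1$ on this interval with high probability.

Fix $\epsilon\in(0,B)$. For $\beta\in[\epsilon,B]$, applying (11) to $t_\epsilon$ gives $|\Pi Y|=|H|/\kappa_t\to0$. Therefore $\frac2\pi\Pi\log_Yy=y+o(1)$, uniformly in $y\in\mathbb S^k$. By Lemma 9, $\|\mu_{t,Y}-\mu^H\|_{\rm TV}\to0$ uniformly. So the drift equals $\nabla\Lambda(H)+o(1)$ for $\beta\in[\epsilon,B]$.

The map $\nabla\Lambda$ is $1$-Lipschitz, so Grönwall's lemma gives $|H_{t_B}-h(B)|\le(3\epsilon+o_P(1))e^B$. As $\epsilon$ is arbitrary, $H_{t_B}\to h(B)$ in probability.

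Write $\Pi Y=r\omega$ with $r\ge0$ and $\omega\in\mathbb S^k$. With high probability,
$$|\omega_{t_B}-y_\star|\le2\eta,\qquad r_{t_B}\ge B/(2\kappa_{t_B}).$$

### E.3 The drift after selection

Set
$$\varepsilon_0=\min\big(\tfrac1{10},\tfrac12\operatorname{reach}S\big),\qquad \underline r_t=\tfrac1{10}\min(1,\beta(t)/\kappa_t),\qquad L_t=\underline r_tq_t,\qquad e_t=L_t^{-1/3}.$$
Continue from $t_B$ towards zero, and stop if $r=\underline r_t$ or $|\omega-y_\star|=\varepsilon_0$. The following estimates hold up to this stopping time. For large $d$ we have $L_t\ge\min(\beta,\kappa_t)/40\ge B/40$.

Let $a$ be the nearest point of $S$ to $\omega$. Federer's inequality gives
$$\langle\omega,a-y\rangle\ge\tfrac14|a-y|^2\qquad(y\in S).$$
Use (6) to compare the likelihood of a point with $|y-a|\ge e_t$ to that of the points of $B(a,1/L_t)$. This ball has mass at least $cL_t^{-m}$, so
$$\mu_{t,Y}(|y-a|\ge e_t)\le CL_t^m\exp(-L_t^{1/3}/4)\le Ce_t.$$
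Since $\langle Y,a\rangle\ge0$, we have $|\log_Yy-\log_Ya|\le C|y-a|$ for all $y$. Consequently, for some $g\in[1,\pi/2]$,
$$t\,v_t(Y)=\log_Ya+O(e_t)=g\,(a-r\langle\omega,a\rangle Y)+O(e_t).$$

Put $\mathrm d\gamma=\mathrm ds/(tr)$. Itô's formula gives
$$\mathrm dr=\Big(\frac{g\langle\omega,a\rangle(1-r^2)+O(e_t)}t-\frac d2r+\frac k{2r}\Big)\mathrm ds+\mathrm dM,\tag{12}$$
$$\mathrm d\omega=P_\omega\big(ga+O(e_t)\big)\mathrm d\gamma-\frac k{2r^2}\,\omega\,\mathrm ds+\frac1rP_\omega\Pi\,\mathrm dW.\tag{13}$$
Here $M$ is a martingale with $\mathrm d\langle M\rangle\le\mathrm ds$.

We need three deterministic estimates:
$$\int_0^{t_B}\frac{e_t\,\mathrm dt}{t\,\underline r_t}\le CB^{-1/3}+o(1),\qquad \int_0^{t_B}\frac{t^{1/4}\,\mathrm dt}{t\,\underline r_t}=o(1),\qquad \int_0^{t_B}\frac{\mathrm dt}{t^{1/4}\,\underline r_t^2}=o(1).\tag{14}$$

For $t\le1/d$, (10) gives $\underline r_t\ge1/40$, and then $e_t\le Ct^{1/3}$. This range contributes $o(1)$ to each integral.

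For $1/d\le t\le t_B$, (10) gives $\beta\le\pi\kappa_t\le\pi(d+1)$, so $\underline r_t\ge c\beta/\kappa_t$. Hence $L_t\ge c\beta$ and $\mathrm ds/(t\underline r_t)\le C\,\mathrm d\beta/\beta$. Also $\kappa_t/\beta\le\sqrt d$ for large $d$: use (11) when $t\ge t_B-1/d$, and (10) otherwise. The three contributions from this range are thus at most
$$CB^{-1/3},\qquad Ct_B^{1/4}\log d,\qquad Ct_B^{3/4}\sqrt d\log d.$$
With (11), this proves (14).

### E.4 The selection persists

**The radius stays above its barrier.** Let $x=r-\underline r_t$. By (11), initially $x\ge d^{-1/2}$. For almost every time,
$$\frac{\mathrm d\underline r}{\mathrm ds}+\frac d2\,\underline r\le\frac\pi{20t}.$$
This is an equality when $\beta<\kappa_t$. When $\beta\ge\kappa_t$, it follows from the bound $dt\le\pi$ given by (10).

If $x\le d^{-1/2}$, then $r\le1/5$. For large $B$ and $d$, (12) shows that $x$ then has drift at least
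$$\frac1{2t}-\frac\pi{20t}-\frac{\sqrt d}2\ge d^{2/3}.$$

Split $[0,t_B]$ into intervals of length $d^{-7/6}$, and apply the exponential martingale inequality on each. With high probability,
$$|M_s-M_{s'}|\le\tfrac12d^{-1/2}+\tfrac12d^{2/3}|s-s'|\quad\text{for all }s,s'.$$
On this event $x$ cannot cross from $d^{-1/2}$ to zero.

**The direction hardly moves.** Let $D=|\omega-a|$, so that $D^2=2-2\max_{y\in S}\langle\omega,y\rangle$. The right side is a concave function of $\omega\in\mathbb R^{k+1}$, with continuous gradient $-2a$ in our region. Applying concavity along Riemann sums shows that $D^2+2\int\langle a,\mathrm d\omega\rangle$ is nonincreasing in $s$.

Put $\Psi=(D^2+t^{1/2})^{1/2}$. The square root is concave and $t$ decreases, so Itô's formula gives $\mathrm d\Psi\le-\langle a,\mathrm d\omega\rangle/\Psi$. We have $\frac12D^2\le|P_\omega a|^2\le\Psi^2$ and $D^2/\Psi\ge\Psi-t^{1/4}$. By (13),
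$$\mathrm d\Psi\le\big(-\tfrac12\Psi+\tfrac12t^{1/4}+Ce_t\big)\mathrm d\gamma+\frac{k\,\mathrm ds}{2r^2t^{1/4}}+\mathrm dM',$$
where $M'$ is a martingale with $\mathrm d\langle M'\rangle\le r^{-2}\mathrm ds$.

Integrating and using (14), we get $\int\Psi\,\mathrm d\gamma\le C(\eta+B^{-1/3})+o_P(1)$. Substituting this in (13) yields
$$\sup_t|\omega_t-y_\star|\le C(\eta+B^{-1/3})+o_P(1).\tag{15}$$
For small $\eta$ and large $B$, the first term is below $\varepsilon_0/2$. So with high probability the process is never stopped, and (15) holds on all of $(0,t_B]$.

**The radius tends to one.** If $t\le\eta/(4d)$ and $r\le1-\eta$, the drift in (12) is at least $\eta/(4t)$ for large $d$. The integral of this bound over $[\delta_d,\eta/(4d)]$ diverges, while $M$ has oscillation $o_P(1)$. Hence $r$ is at least $1-\eta$ at some time in this interval, and stays above $1-\eta-o_P(1)$ afterwards. Combining this with (15), and letting $\eta\to0$ and $B\to\infty$, proves (a).

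### E.5 Smooth data

Take $\delta=d^{-2}$, and first fix $d$. As $\sigma\downarrow0$, the field (1) of the smoothed data converges to that of $\mu$, at every $t>0$ and every $x$ such that $-x$ is not an atom. Both fields are bounded by $\pi/\delta$ on $[\delta,T]$. By Girsanov's theorem, we can choose $\sigma_d\le\delta$ so that the two laws of $Y_\delta$ are within $1/d$ in total variation.

By (a), the sampler for the smoothed data then has $\operatorname{dist}(Y_\delta,y_\star)\le\eta$ with high probability. Since $d\sigma_d\to0$, the smoothed data give mass at least some $c(\eta)>0$ to the geodesic ball of radius $\eta$ about $y_\star$. So (6) gives, for large $d$,
$$F_\delta(Y_\delta)\le2\eta^2/\delta-\log c(\eta)\le3\eta^2/\delta.$$
Lemma 10 with $m=3\eta^2/\delta$ bounds the expected remaining displacement by $C\eta+o(1)$. This proves (b). ∎

## F Proof of Theorem 5

We join the two poles by a pair of light arcs that slowly approach each other. Let $R$ be affine on $[0,\pi]$, with $R(0)=\cos\varepsilon$ and $R(\pi)=\cos(\varepsilon/2)$. Put
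$$y_\pm(\varphi)=\big(R(\varphi)\cos\varphi,\ R(\varphi)\sin\varphi,\ \pm\sqrt{1-R(\varphi)^2}\big),\qquad 0\le\varphi\le\pi.$$
Let $\mu$ have mass $(1-\varepsilon)/2$ at each point $y_\pm(0)$ and mass $\varepsilon/2$ at $-e_1$. Spread a further mass $\varepsilon/4$ along each arc, uniformly in $\varphi$. The support consists of two disjoint smooth arcs and an isolated point, so $\mu$ is regular.

By symmetry, the solution of (3) stays in the plane of the first two coordinates. The second coordinate of $\nabla\Lambda$ is positive, so the polar angle $\psi$ of $h(\beta)$ lies in $(0,\pi)$ for $\beta>0$. Convexity makes $|\nabla\Lambda(h(\beta))|$ nondecreasing, and $\nabla\Lambda(0)\ne0$. Hence
$$c\beta\le\Lambda(h(\beta))\le|h(\beta)|\le\beta.$$

Let $u_\psi=(\cos\psi,\sin\psi,0)$ and $u_\psi^\perp=(-\sin\psi,\cos\psi,0)$. We claim that for $\psi\in[0,\pi)$, every maximiser of $\langle u_\psi,\cdot\rangle$ on the support has longitude $\varphi\in(\psi,\psi+\pi/2)$. Indeed, on the arcs this function is $R(\varphi)\cos(\varphi-\psi)$. Its value at $\varphi=\psi$ is positive and exceeds its values at all smaller $\varphi$. Its derivative at $\varphi=\psi$ is $R'>0$. The claim follows, and so every maximiser $y$ has $\langle u_\psi^\perp,y\rangle>0$.

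As $|h|\to\infty$, the tilt $\mu^h$ concentrates on near-maximisers, uniformly in the direction of $h$. By compactness, for each $\eta>0$ there is $c_\eta>0$ such that, for large $\beta$,
$$\psi'=\langle u_\psi^\perp,\nabla\Lambda(h)\rangle/|h|\ge c_\eta/\beta\qquad\text{whenever }\psi\le\pi-\eta.$$
Since $\int^\infty\mathrm d\beta/\beta$ diverges, $\psi\to\pi$. The tilts then concentrate at $-e_1$, so $h(\beta)/\beta\to-e_1$.

The smoothed density of Theorem 4(b) is within $\sqrt{d\sigma_d}\to0$ of $\mu$ in $\mathbf W_1$. Its sampling error therefore tends to
$$\mathbf W_1(\delta_{-e_1},\mu)\ge(1-\varepsilon)(\pi-\varepsilon).$$
As $\varepsilon$ is arbitrary and $\mathbf W_1\le\pi$, the theorem follows. ∎

## G Proof of Theorem 6

In this appendix $K_t$ is the heat kernel of the factor $\mathcal N$, and $k=\dim\mathcal N$. Integrals over $\mathcal N$ are against its uniform measure. Constants do not depend on $n$.

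### G.1 One factor

The *bridge to $a\in\mathcal N$* is the Brownian motion $\xi_t$ with drift $t^{-1}\log_\xi a$. Let $\theta=\operatorname{dist}(a,\xi)$. By Laplacian comparison, $\theta^2$ has drift at most $k-2\theta^2/t$. Hence $\mathbb E\theta^2\le Ct$, and the drift of $\xi$ is almost surely integrable near $t=0$. It follows that $\xi_t\to a$ almost surely.

Start the bridge at time $t_1$ from any point. By Girsanov's theorem, its law at time $t'\le t_1-1$ is within $C/\sqrt{t'}+Ce^{-c(t_1-t')}$ of uniform in total variation. So as $t_1\to\infty$, its law on any fixed interval $(0,t_0]$ converges in total variation, uniformly in the starting point. We call the limit the *bridge from infinity*, and we write $f^a_t$ for its density at time $t$.

**Lemma 11.** *For the bridge from infinity to $a$, the function*
$$\Phi(t,a,b)=t\,\mathbb E\big[\log K_t(a,\xi_t)-\log K_t(b,\xi_t)\big]$$
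*extends continuously to $[0,t_0]\times\mathcal N^2$. It is positive whenever $a\ne b$.*

*Proof.* Varadhan's formula and $\xi_t\to a$ give the continuous extension, with $\Phi(0,a,b)=\frac12\operatorname{dist}(a,b)^2$. It remains to treat $t>0$.

Call a function *decreasing* if it is a nonincreasing function of $\theta$. For Brownian motion with a smooth radial drift, $\theta$ is a one-dimensional diffusion. Two copies that coalesce on meeting remain ordered. So the transition operators preserve decreasing functions. In particular $K_t(a,\cdot)$ is decreasing, and strictly so because it is analytic and nonconstant.

We next show that $f_t^a$ is decreasing. Let $V=\theta^2/2$. Its distributional Laplacian is $1+(k-1)\theta\cot\theta$ minus a nonnegative radial measure on the set where $\theta$ is maximal. This is a weak limit of decreasing functions. Hence the heat-smoothed function $V_\epsilon$ has decreasing Laplacian.

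With drift $-\nabla V_\epsilon/t$ and a uniform start, the density solves
$$\partial_sf=\tfrac12\Delta f+t^{-1}\langle\nabla V_\epsilon,\nabla f\rangle+t^{-1}(\Delta V_\epsilon)f.$$
The Feynman–Kac formula and the ordered coupling show that $f$ is decreasing. The gradients $\nabla V_\epsilon$ are uniformly bounded and converge in measure to $\nabla V$. By Girsanov's theorem we may let $\epsilon\to0$, and then $t_1\to\infty$. So $f_t^a$ is decreasing.

Some isometry exchanges $a$ and $b$. Therefore
$$\Phi(t,a,b)=\frac t2\int(f_t^a-f_t^b)\big(\log K_t(a,\cdot)-\log K_t(b,\cdot)\big).$$
The integrand is nonnegative, and it is positive wherever $f_t^a\ne f_t^b$.

Finally, $m_t=\int\phi(a,\cdot)f_t^a$ is nonnegative and satisfies
$$\partial_sm=-\tfrac\lambda2m+t^{-1}\mathbb E\langle\nabla\phi(a,\xi),\log_\xi a\rangle.$$
The last term is positive, so $m_t>0$. An element of the first eigenspace that is invariant under the isometries fixing $b$ is a multiple of $\phi(\cdot,b)$. Hence $\int\phi(a,\cdot)f_t^b=m_t\phi(a,b)<m_t$ for $a\ne b$. The two densities thus differ on a set of positive measure. ∎

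### G.2 Selection on the product

Put $G_{ij}=\langle z_i,z_j\rangle$, $\rho_t=e^{-\lambda t/2}$ and $\ell_i(t)=\sum_l\log K_t(a_i^l,Y_t^l)$. The posterior weights are $\varpi_i(\ell)\propto\alpha_ie^{\ell_i}$.

Let $m_\lambda$ be the multiplicity of $\lambda$. As $t\to\infty$, uniformly on $\mathcal N^2$,
$$\nabla_x\log K_t(a,x)=m_\lambda\rho_t\big(\nabla_x\phi(a,x)+o(1)\big).$$
The invariance argument used in Lemma 11 also gives
$$\int\langle\nabla_x\phi(a,x),\log_xb\rangle\,\mathrm dx=c_{\mathcal N}\,\phi(a,b).$$
Taking $a=b$ shows that $c_{\mathcal N}>0$. Define the clock $\beta(t)=c_{\mathcal N}m_\lambda n\int_t^T\rho_{t'}\,\mathrm dt'/t'$.

Call $t$ *bad* if, for some $i,j$, the average
$$\frac1n\sum_l\big\langle\nabla\phi(a_i^l,Y_t^l),\log_{Y_t^l}a_j^l\big\rangle$$
differs by more than $t^{-1/4}$ from its mean under the uniform law. If $Y_t$ were uniform, Hoeffding's inequality would bound the probability of this by $Ce^{-cn/\sqrt t}$. The actual density of $Y_t$ has second moment at most $e^{\pi^2n/t}$. By Cauchy–Schwarz, the same bound holds with a smaller $c$ for $t\ge t_0$, where $t_0\ge1$ is a large constant. The expected $\mathrm d\beta$-measure of the bad times in $[t_0,T]$ therefore tends to zero.

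Now apply (4), using $|\nabla\ell_i|^2\le Cn\rho_t^2$. On $[t_0,T]$ we obtain
$$\ell(t)=\int_0^{\beta(t)}\big(G\varpi(\ell)+\mathrm{err}\big)\,\mathrm d\beta+R(t),\qquad |\mathrm{err}|\le\epsilon(t)+o(1).\tag{16}$$
Here $\epsilon(t)\to0$ as $t\to\infty$, and the $o(1)$ is uniform as $n\to\infty$. The remainder $R$ collects $\ell(T)$, the martingale term, and a bounded integrand over the bad times. We claim that
$$\sup_{t_0\le t\le T}\frac{|R(t)|}{1+\beta(t)}=o_P(1).\tag{17}$$

The bad times have already been treated. For the initial value,
$$\mathbb E(e^{\ell_i(T)}-1)^2=(1+O(e^{-\lambda T}))^n-1\to0.$$
The martingale has quadratic variation at most $Cn\rho_t^2$ by time $t$. This is $o(1)$ if $t\ge\min(T-1,n^{1/4})$. Otherwise $\beta(t)\ge cn\rho_t/(t+1)$, so it is at most $C\beta(t)^2/\sqrt n$. Doob's inequality on the $O(\log n)$ dyadic ranges of $1+\beta$ proves (17).

For fixed $t$, the clock $\beta(t)$ has order $n$. So any range $\beta\le o(n)$ corresponds to times tending to infinity. The vector $(\langle h(\beta),z_i\rangle)_i$ solves $x'=G\varpi(x)$ with $x(0)=0$. By (16), (17) and Grönwall's lemma, at any fixed clock value $B$ we have $\ell_i\to\langle h(B),z_i\rangle$ in probability.

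Let $\Gamma=\min_{j\ne1}(\ell_1-\ell_j)$ and $g_0=\min_{j\ne1}(1-G_{1j})>0$. Fix $B$ and $t_0$ large. Since $z_1$ is selected, $\Gamma\ge\frac34g_0B$ at clock value $B$ with high probability.

While $\beta\ge B$ and $\Gamma\ge\frac14g_0\beta$, the posterior is close to the first atom. The integrand in (16) for each difference $\ell_1-\ell_j$ is then at least $\frac34g_0$. By (17), with high probability,
$$\Gamma(t)\ge\tfrac12g_0\beta(t)\qquad\text{for all }t\ge t_0\text{ with }\beta(t)\ge B.\tag{18}$$

### G.3 Conclusion

Define $t_1$ by $\beta(t_1)=n^{3/4}$, so that $t_1\to\infty$. Let $Y^\ast$ follow (2) down to time $t_1$, and use the drift $t^{-1}\log_xa_1$ afterwards. Stop each process at the first $t\le t_1$ at which its gap $\Gamma$ is at most $\sqrt n(1+1/t)$.

Before stopping, the two drifts differ by at most $C\sqrt n\,t^{-1}e^{-\sqrt n(1+1/t)}$. The square of this bound has integral $o(1)$ over $(0,\infty)$. So the stopped laws are within $o(1)$ in total variation. By (18), with high probability neither process stops during $[t_0,t_1]$.

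Given $Y^\ast_{t_1}$, the coordinates of $Y^\ast$ are independent bridges. On $(0,t_0]$, each is within $o(1)$ of a bridge from infinity in total variation. The functions
$$t\mapsto t\log K_t(a_1^l,Y^{\ast l}_t)-t\log K_t(a_j^l,Y_t^{\ast l})$$
are uniformly bounded and continuous on $[0,t_0]$, by Varadhan's formula. For bridges from infinity, their expected moduli of continuity tend to zero uniformly in $(a_1^l,a_j^l)$, by homogeneity. The law of large numbers on finite grids therefore gives, for $Y^\ast$,
$$\sup_{0<t\le t_0}\Big|\frac tn(\ell_1-\ell_j)-\frac1n\sum_l\Phi(t,a_1^l,a_j^l)\Big|=o_P(1).$$

For $j\ne1$ we have $G_{1j}<1$. So a fixed positive fraction of the pairs $(a_1^l,a_j^l)$ are separated by a fixed positive distance. By Lemma 11 and compactness, the average of $\Phi$ is bounded below by a positive constant. Thus $\Gamma\ge cn/t$ on $(0,t_0]$ with high probability.

Hence, with high probability, $Y^\ast$ never stops and converges to $a_1$. The same then holds for $Y$. ∎

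## H Proof of Theorem 7

### H.1 Upper bounds

By (8), Jensen's inequality and radial comparison,
$$\mathbb E|b_t(X_t)|^2\le C\big(t^{-2}(dt)^3+d^2\cdot dt\big)\le Cd^3t.$$
Girsanov's theorem gives $\mathrm{KL}(p_0|\mathcal L(Y_0))\le Cd^3\tau^2$. Pinsker's inequality then bounds $\mathcal E_{\rm TV}$.

For $\mathcal E_{\rm W}$ we may assume that $d\tau$ is small. Set $m=4d\log(e/(d\tau))$. By Lemma 9 and (7),
$$\log K_\tau(1)\le d+1+\frac d2\log\frac1{d\tau}\le\frac m2.$$
Since $Y_\tau\sim p_\tau$, we have $\mathbb P(p_\tau(Y_\tau)\le e^{-m/2})\le e^{-m/2}$. So $F_\tau(Y_\tau)\le m$ outside an event of probability $e^{-m/2}\le d\tau$.

Lemma 10 now gives $\mathbf W_1(\mathcal L(Y_0),p_\tau)\le C\sqrt{m\tau}$. We conclude using $\mathbf W_1(p_\tau,p_0)\le\sqrt{d\tau}$.

### H.2 Lower bounds

Fix $a\in\mathbb S^d$ and let $\sigma=\min(\tau,1/d)$. Take $p_0=K_\sigma(\langle a,\cdot\rangle)$, so that $p_t=K_{t+\sigma}(\langle a,\cdot\rangle)$.

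**The bias points towards the pole.** At $x\ne\pm a$, let $e$ be the unit tangent vector pointing to $a$. The reflection $y\mapsto y-2\langle y,e\rangle e$ preserves $\theta=\operatorname{dist}(x,y)$. Of two reflected points, the one with $\langle y,e\rangle>0$ has the larger value of $p_0$. Hence
$$\int\chi(\theta)\,\frac{\langle y,e\rangle}{\sin\theta}\,\mu_{t,x}(\mathrm dy)\ge0\qquad\text{for every bounded }\chi\ge0.$$
By Lemma 8 we may take $\chi(\theta)=\theta/t-(1+\frac{(d-1)t}6)w_t(\theta)$. This gives
$$\langle v_t(x),e\rangle\ge\Big(1+\frac{(d-1)t}6\Big)w_{t+\sigma}(\operatorname{dist}(a,x)).\tag{19}$$

Let $\Theta_t$ and $\Theta'_t$ be the distances to $a$ for the exact reverse process and for the Varadhan process. Both are diffusions on $(0,\pi)$ with unit noise. The drift of $\Theta$ is $\frac{d-1}2\cot\Theta-w_{t+\sigma}(\Theta)$. Start them together at time $\tau$ and drive them with the same noise. By (19) and one-dimensional comparison, $U=\Theta-\Theta'\ge0$.

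**The exact process is concentrated.** For $t\in[0,\sigma]$, the process $\Theta_t$ has the law of the distance from $a$ of a Brownian motion $X'$ started at $a$, observed at time $u=t+\sigma$. The process $e^{du/2}\langle a,X'_u\rangle$ is a martingale. Its variance at $u=2\sigma$ is at most $Cd\sigma^2$, by radial comparison. Doob's inequality gives, for $x>0$,
$$\mathbb P\Big(\sup_{t\le\sigma}|\cos\Theta_t-e^{-d(t+\sigma)/2}|\ge x\sigma\sqrt d\Big)\le C/x^2.$$

Taking $x=\sqrt d/6$, we see that the event
$$\mathcal G=\big\{\tfrac12\sqrt{d\sigma}\le\Theta_t\le\tfrac\pi2\ \text{ for all }t\le\sigma\big\}$$
has probability at least $1-C/d$. With $\theta_\star=\arccos e^{-d\sigma/2}$, we also obtain
$$\mathbb P\big(|\Theta_0-\theta_\star|\ge x\sqrt\sigma\big)\le C/x^2+C/d.\tag{20}$$

**The two processes separate.** Work on $\mathcal G$, at times $t\le\sigma$ with $U\le\frac14\sqrt{d\sigma}$. Then $\Theta'\ge\frac14\sqrt{d\sigma}$, and three bounds hold:

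- $\frac{d-1}2(\cot\Theta'-\cot\Theta)\le CU/\sigma$, by the mean value theorem;
- $w_{t+\sigma}(\Theta)-w_{t+\sigma}(\Theta')\le U/\sigma$, by Hamilton's inequality;
- $w_{t+\sigma}(\Theta')\ge c\sqrt{d/\sigma}$, by Lemma 8.

The noises cancel in $U$, so (19) gives
$$\frac{\mathrm dU}{\mathrm ds}\ge-\frac C\sigma U+c\,d^{3/2}\sigma^{-1/2}\,t.$$
Compare $U$ with the solution of the corresponding linear equation started from zero at $t=\sigma$. If $c$ is small, that solution stays below $\frac14\sqrt{d\sigma}$, because $d\sigma\le1$. So the comparison holds down to $t=0$. With $\varrho=d^{3/2}\sigma$, we obtain
$$U_0\ge c_1(d\sigma)^{3/2}=c_1\varrho\sqrt\sigma\qquad\text{on }\mathcal G.\tag{21}$$

**Conclusion.** The function $\operatorname{dist}(a,\cdot)$ is $1$-Lipschitz. Hence $\mathcal E_{\rm W}\ge\mathbb EU_0\ge c\bar\tau^{3/2}$.

For total variation, choose absolute constants $x$ and $d_0$ so that $\mathcal G\cap\{|\Theta_0-\theta_\star|\le x\sqrt\sigma\}$ has probability at least $\frac12$. Let $f$ clip its argument to $[\theta_\star-2x\sqrt\sigma,\theta_\star+x\sqrt\sigma]$. By (21) and $U_0\ge0$,
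$$\mathbb Ef(\Theta_0)-\mathbb Ef(\Theta_0')\ge\tfrac12\min(c_1\varrho,x)\sqrt\sigma.$$
The oscillation of $f$ is at most $3x\sqrt\sigma$. So $\mathcal E_{\rm TV}\ge c\min(1,\varrho)=c\min(1,d^{3/2}\tau)$.

Finally, consider the event that the distance to $a$ is at most $\theta_\star-\frac12c_1\varrho\sqrt\sigma$. By (20) and (21), its probabilities under the two laws differ by at least $1-C/\varrho^2-C/d$. Since $\varrho=\min(d^{3/2}\tau,\sqrt d)$, this proves the last claim. ∎
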